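# Sharp Monotonicity Conditions and Scenario Tree Sizes for Multistage Stochastic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the monotonicity and complexity theorems of Jiang and Sun for multistage stochastic variational inequalities (MSVIs) can be improved. Throughout, each stage interacts only with its two neighbours, the Lipschitz constant $L$ is deterministic, and the noise at the solution has uniformly bounded conditional variance. First, strong monotonicity can be replaced by a scenario-wise P-function condition, which is also necessary for Lipschitz stability uniformly over convex constraint sets. Second, for $\mu$-strongly monotone problems with $L\ge 2\mu$, the worst-case mean square error of the first-stage sample average approximation (SAA) solution has exact order $\sum_t e^{-2\theta(t-1)}/N_t$, uniformly in the dimension and the horizon. Here the $N_t$ are the sample sizes and $\theta=\operatorname{arsinh}(\mu/2L)$. Finally, under either condition, $\exp((1+o(1))\theta^{-1}\log^2(1/\epsilon))$ scenarios suffice for accuracy $\epsilon$ at every horizon. For long horizons this many are necessary for SAA on any sampled tree whose shape and weights are fixed in advance.

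**Keywords:** Stochastic variational inequality; P-function; Sample average approximation; Lower bound

**MSC 2020:** 90C33; 90C15

## 1 Introduction

Variational inequalities (VIs) describe optimality and equilibrium conditions in a common language [1]. Their multistage stochastic version was introduced by Rockafellar and Wets [2]. Convergence of the sample average approximation (SAA) under strong monotonicity was studied for two stages in [3] and for multistage complementarity problems in [4].

The closest work to ours is that of Jiang and Sun [5]. They proved that strong monotonicity survives the elimination of later stages. For three stages and finite $p$-th moments, they bounded the probability of a first-stage error of at least $\epsilon\le1$ by a multiple of
$$\epsilon^{-p}\big(N_1^{-p/2}+N_1N_2^{-p/2}\big),$$
which calls for order $\epsilon^{-4-4/p}$ scenarios.

Beyond monotonicity, existence theorems are available under coercivity [6] and pseudomonotonicity [7]. For multistage stochastic programs, conditional sampling has upper bounds [8, 9] and a lower bound [10] that grow exponentially with the number of stages $T$. Multilevel estimators are much cheaper for nested expectations of fixed depth [11, 12], but their bounds also grow with the depth. Exponential decay of sensitivity is classical for banded matrices [13]. It was proved for finitely supported stochastic linear-quadratic control in [14], where it justifies truncating the horizon.

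These results leave two questions. What is the weakest structural assumption that supports the theory of [5]? And how large must the sampled tree be, especially when $T$ is large? For a deterministic modulus $\mu$, a deterministic Lipschitz constant $L\ge2\mu$ and uniformly bounded conditional moments, we obtain the following answers.

- **The structural assumption.** The reduced mappings remain strongly monotone if every scenario mapping is merely a uniform P-function (Theorem 3.1). With constants independent of $T$, our form of this condition is equivalent to Lipschitz stability of the single-scenario problems over all convex constraint sets (Theorem 3.2). The result is particular to the model of [5]: it fails if a stage may look two steps ahead.

- **The error.** In the strongly monotone case we determine the worst-case first-stage mean square error of SAA, for all horizons and sample sizes, up to factors depending only on $L/\mu$ (Theorem 4.1). Under the P-function condition we prove a tail bound with the same decay rate across stages, provided each sample size equals one or exceeds a threshold (Theorem 4.2). It has no counterpart of the factor $N_1$ above. Some threshold is necessary.

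- **The tree size.** Put $\ell=\log(1/\epsilon)$. In the strongly monotone case, the logarithm of the number of scenarios that SAA needs, uniformly in $T$, is $(\ell^2+\ell\log\ell)/\theta+O(\ell)$. The leading term is the same under the P-function condition (Theorem 4.3). The lower bound uses a mixed linear complementarity problem with two variables per stage and independent coin flips. It covers every sampled tree whose shape and weights are fixed in advance.

Section 2 sets up the model and gives examples. Section 3 treats monotonicity and sensitivity, Section 4 proves the complexity bounds, and Section 5 concludes.

## 2 Models and Examples

**Notations.** Norms are Euclidean, $a_+=\max\{a,0\}$ and $a_-=(-a)_+$. The normal cone of $\mathcal C$ is $\mathcal N_{\mathcal C}$. For a random vector, $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$.

### 2.1 Preliminaries

Let $T\ge 2$, and let $\xi_1,\dots,\xi_T$ be a stochastic process with $\xi_1$ deterministic. The history $\xi_{[t]}=(\xi_1,\dots,\xi_t)$ ranges over a Borel set $\Xi_{[t]}$. Given any such history, the conditional law of $\xi_{[t+1]}$ is concentrated on its extensions in $\Xi_{[t+1]}$. We write $\mathbb E_t$ for expectation given $\xi_{[t]}$, and call elements of $\Xi_{[T]}$ scenarios.

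With the conventions $x_0=x_{T+1}=0$ and $\xi_{[T+1]}=\xi_{[T]}$, the MSVI of [5] asks for measurable decisions $x_t=x_t(\xi_{[t]})\in\mathbb R^{n_t}$ such that
$$0\in\mathbb E_t\big[\Phi_t(x_{t-1},x_t,x_{t+1},\xi_{[t+1]})\big]+\mathcal N_{\mathcal C_t(\xi_{[t]})}(x_t),\qquad \xi_{[t]}\in\Xi_{[t]},\quad t=1,\dots,T. \tag{1}$$
The $\Phi_t$ are Borel, and the $\mathcal C_t$ are measurable with nonempty closed convex values. We always suppose that
$$M_t:=\mathbb E_t\sum_{s\ge t}\big(\|\Phi_s(0,0,0,\xi_{[s+1]})\|+\operatorname{dist}(0,\mathcal C_s(\xi_{[s]}))\big)$$
is finite at every history.

For a scenario $\xi$ and $x=(x_1,\dots,x_T)$, abbreviate the integrand in (1) to $\Phi_t(x,\xi)$. For two points $x,x'$, put
$$u=x-x',\qquad g_t=g_t(x,x',\xi)=\langle\Phi_t(x,\xi)-\Phi_t(x',\xi),u_t\rangle .$$
The following assumptions are understood for all $x,x'$ and all scenarios, with constants $\mu,L>0$.

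**Assumption 1.** $\|\Phi_t(x,\xi)-\Phi_t(x',\xi)\|\le L(\|u_{t-1}\|+\|u_t\|+\|u_{t+1}\|)$ for all $t$.

**Assumption 2.** $\sum_t g_t\ge\mu\|u\|^2$.

**Assumption 3.** $\sum_t (g_t)_+\ge\mu\|u\|^2$.

Assumption 2 is the strong monotonicity of [5, Assumption 4] with a deterministic modulus, and it implies Assumption 3. Up to a factor $T$ in the modulus, Assumption 3 is the uniform P-function property $\max_t g_t\ge\mu\|u\|^2$ of [1, Section 3.5]. The form with a sum is the one suited to long horizons.

Define $\rho\in(0,1)$ and $\theta>0$ by
$$\frac1\rho-\rho=\frac\mu L,\qquad \theta=\log\frac1\rho=\operatorname{arsinh}\frac{\mu}{2L}. \tag{2}$$

### 2.2 Nonmonotone Examples

In these examples all decisions are scalar and unconstrained.

**Example 2.1.** For $b>0$, let $\Phi_T=x_T$ and
$$\Phi_t=x_t-\xi_{t+1}-b\,(x_{t+1}-x_t)_+\qquad(t<T).$$
Then $g_t=u_t^2+\beta_tu_t(u_t-u_{t+1})$ for some $\beta_t\in[0,b]$. Therefore
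$$(g_t)_+\ge \frac{g_t}{1+\beta_t}\ge u_t^2-\frac b{1+b}|u_tu_{t+1}|.$$
So Assumptions 1 and 3 hold for every $T$, with $L=1+b$ and $\mu=1/(1+b)$. For $x=(1,b/2,0,\dots,0)$, $x'=0$ and $b\ge5$, we have $\sum_tg_t=1+b-b^2/4<0$. Thus monotonicity fails.

**Example 2.2.** Let $T=2$, $\Phi_1=x_1+3(x_2)_+$ and $\Phi_2=x_2-3(x_1)_+$. If $u_1u_2\ge0$, then
$$(g_1)_++(g_2)_+\ge u_1^2+(u_2^2-3|u_1u_2|)/9\ge\|u\|^2/18,$$
and the other case is symmetric. Hence Assumption 3 holds. No positive rescaling $(w_1\Phi_1,w_2\Phi_2)$ is monotone, since that would require both $9w_1\le4w_2$ and $9w_2\le4w_1$.

The P-function property is not preserved by averaging. The next example shows that it does not give uniqueness outside model (1).

**Example 2.3.** Let $T=3$, let $\xi_2$ be deterministic, and allow $\Phi_1$ to depend on $(x_3,\xi_3)$. According to the fair coin $\xi_3$, let $(\Phi_1,\Phi_2,\Phi_3)$ be
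$$(x_1+2x_3,\ x_2,\ x_3-x_2)\quad\text{or}\quad(x_1,\ x_2+2x_3,\ x_3-x_1).$$
Each matrix is triangular with unit diagonal after a reordering of the coordinates. So some $g_t$ is positive whenever $u\neq0$, and Assumption 3 holds by compactness. Yet after $x_3$ is eliminated, both remaining equations read $x_1+x_2=0$.

## 3 Monotonicity

We first extend the strongly monotone assertions of [5, Theorems 3.1 and 3.2], for deterministic moduli, to Assumption 3.

**Theorem 3.1.** *Let Assumptions 1 and 3 hold, and put $\hat x_{T+1}=0$. The following assertions hold for $t=T,\dots,1$.*

*(i) For every $x_{t-1}$ and $\xi_{[t+1]}$, the mapping*
$$x_t\mapsto\Psi_t(x_{t-1},x_t,\xi_{[t+1]}):=\Phi_t\big(x_{t-1},x_t,\hat x_{t+1}(x_t,\xi_{[t+1]}),\xi_{[t+1]}\big)$$
*is strongly monotone with modulus $\mu$.*

*(ii) The VI $0\in\mathbb E_t[\Psi_t(x_{t-1},x_t,\xi_{[t+1]})]+\mathcal N_{\mathcal C_t(\xi_{[t]})}(x_t)$ has a unique solution $\hat x_t(x_{t-1},\xi_{[t]})$. It is measurable, and Lipschitz in $x_{t-1}$ with constant $L/\mu$.*

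*Consequently, (1) has a unique solution $x^*$.*

*Proof.* We argue by backward induction. We include in the induction that $\|\hat x_t(0,\xi_{[t]})\|$ is at most a constant multiple of $M_t$, so that all expectations below exist.

Part (i): Fix $\xi_{[t+1]}$, common decisions $x_s=x_s'$ for $s<t$, and $x_t\ne x_t'$. For $s>t$, let $x_s=\hat x_s(x_{s-1},\xi_{[s]})$ and $x_s'=\hat x_s(x_{s-1}',\xi_{[s]})$.

We extend $\xi_{[t+1]}$ to a scenario one step at a time. Suppose that $\xi_{[s]}$ has been chosen, where $t<s\le T$. Since $x_s$ and $x_s'$ solve VIs over the same set, adding the two inequalities gives $\mathbb E_s[g_s]\le0$. The number $g_s$ depends only on $\xi_{[s+1]}$. Hence we can choose $\xi_{[s+1]}$ so that $g_s\le0$, and later choices do not change $g_s$.

Along the resulting scenario, $g_s\le0$ for $s>t$ and $g_s=0$ for $s<t$. Assumption 3 gives $(g_t)_+\ge\mu\|u_t\|^2>0$, which proves (i).

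Part (ii): The mapping $\mathbb E_t\Psi_t$ is Lipschitz and $\mu$-strongly monotone in $x_t$, and $L$-Lipschitz in $x_{t-1}$. The projection iteration with a small fixed step is therefore a contraction. This gives existence, uniqueness and measurability, and strong monotonicity gives the constant $L/\mu$. If $z$ is the least-norm point of $\mathcal C_t$, then $\|\hat x_t(0,\xi_{[t]})-z\|\le\|\mathbb E_t\Psi_t(0,z,\xi_{[t+1]})\|/\mu$. This yields the bound by a multiple of $M_t$.

Finally, backward induction shows that a policy solves (1) exactly when $x_t=\hat x_t(x_{t-1},\xi_{[t]})$ for all $t$. ∎

**Remark 3.1.** The sign $\mathbb E_s[g_s]\le0$ is the observation behind [5, Lemma 3.1]. Here it is used to select a single scenario. Selecting one successor for each equation is analogous to the representative submatrices of Cottle and Dantzig [15].

Next we show that Assumption 3 cannot be weakened if stability is to hold for all constraint sets. A point mass is a possible law in (1), and a single path is a possible sampled tree. So consider, for a scenario $\xi$ and a shift $q$, the problem
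$$0\in\Phi_t(x,\xi)+q_t+\mathcal N_{\mathcal C_t}(x_t),\qquad t=1,\dots,T. \tag{3}$$
Call $\Phi$ *$K$-stable* if, for every scenario and all nonempty closed convex sets $\mathcal C_t$, any solutions $x,x'$ of (3) with shifts $q,q'$ satisfy $\|x-x'\|\le K\|q-q'\|$.

**Theorem 3.2.** *Let Assumption 1 hold. Assumption 3 implies that $\Phi$ is $(1/\mu)$-stable. Conversely, if $\Phi$ is $K$-stable with $K\ge1/L$, then Assumption 3 holds with $\mu=1/(100K^3L^2)$.*

*Proof.* Two solutions of (3) satisfy $g_t\le\|q_t-q_t'\|\|u_t\|$. The first assertion follows from the Cauchy–Schwarz inequality.

For the converse, take arbitrary $x,x'$. Let $\mathcal C_t$ be the segment $[x_t,x_t']$, and put
$$q_t=-\Phi_t(x,\xi),\qquad q_t'=q_t+(g_t)_+u_t/\|u_t\|^2,$$
with $q_t'=q_t$ if $u_t=0$. Then $x$ solves (3) with shift $q$. Also $x'$ solves it with shift $q'$, because $\langle\Phi_t(x',\xi)+q_t',u_t\rangle=(g_t)_+-g_t\ge0$. Hence every pair of points satisfies
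$$\|u\|\le K\Big(\sum_{t:\,u_t\ne0}\frac{(g_t)_+^2}{\|u_t\|^2}\Big)^{1/2}. \tag{4}$$

To remove small denominators, let $\delta=1/(12KL)$ and
$$I=\{t:\|u_t\|<\delta\max(\|u_{t-1}\|,\|u_{t+1}\|)\}.$$
Let $z$ agree with $x'$ on $I$ and with $x$ elsewhere. Then $\|x-z\|\le\sqrt2\,\delta\|u\|$. For $t\notin I$, Assumption 1 gives $g_t\le L(1+2/\delta)\|u_t\|^2$ and
$$g_t(z,x',\xi)\le g_t+L\big(\|x_{t-1}-z_{t-1}\|+\|x_{t+1}-z_{t+1}\|\big)\|u_t\|.$$
Applying (4) to the pair $(z,x')$, we obtain
$$\|u\|\le K\Big(L(1+2/\delta)\sum_t(g_t)_+\Big)^{1/2}+(1+2KL)\|x-z\|.$$
The last term is at most $\|u\|/2$, and $1+2/\delta\le25KL$. The assertion follows. ∎

The next lemma identifies the rate at which later stages lose their influence. Fix a scenario and two points. For $t=1,\dots,T+1$, define
$$G_{t-1}=\sum_{s<t}\big(\mu\|u_s\|^2-(g_s)_+\big),\qquad
y_t=\begin{cases}\big(G_{t-1}+\frac\mu2\|u_t\|^2\big)^{1/2},&G_{t-1}\ge0,\\[2pt] 0,&G_{t-1}<0.\end{cases}$$
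The number $y_t$ depends only on $\xi_{[t]}$ and on the decisions up to stage $t$.

**Lemma 3.1.** *Let Assumptions 1 and 3 hold, and put $\gamma=(1-\rho^2)/4$. Then $y_1=\sqrt{\mu/2}\,\|u_1\|$ and $y_{T+1}=0$. Whenever $y_t>0$, we have $\|u_t\|\le\sqrt{2/\mu}\,y_t$ and*
$$\rho y_{t+1}\ge y_t-\frac{(g_t)_+}{y_t}+\gamma\frac{(g_t)_-}{y_t}. \tag{5}$$

*Proof.* Assumption 3 says that $G_T\le0$, so $y_{T+1}=0$. Apart from (5), the other assertions follow from the definition.

Write $y=y_t$, $g=g_t$, $a=\|u_t\|$, $a'=\|u_{t+1}\|$ and
$$A=G_{t-1}+\mu a^2=y^2+\tfrac\mu2a^2>0.$$
Apply Assumption 3 to the points $(x_1,\dots,x_t,x_{t+1}',\dots,x_T')$ and $x'$. The terms with index below $t$ are unchanged, and those with index above $t$ vanish. So the term with index $t$ is at least $A$. By Assumption 1 it is at most $g+Laa'$. Thus
$$Laa'\ge A-g. \tag{6}$$
From $(a'-a/\rho)^2\ge0$, (6) and the identity $\mu/(\rho L)=\rho^{-2}-1$, we get
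$$\tfrac\mu2a'^2\ge(\rho^{-2}-1)(A-g)-\tfrac\mu2\rho^{-2}a^2. \tag{7}$$

If $g\ge y^2$, then (5) is trivial. If $0\le g<y^2$, then $G_t=A-g>0$, and (7) gives
$$\rho^2y_{t+1}^2\ge y^2-g\ge(y-g/y)^2.$$

If $g<0$, then $G_t=A$. Put $s=(1-\rho^2)|g|/y^2$. Now (7) gives $\rho^2y_{t+1}^2\ge y^2(1+s)$. Moreover, (6) gives $a'\ge|g|/(La)$, so
$$\rho y_{t+1}\ge\rho\sqrt{\mu/2}\,a'\ge\frac{\rho\mu|g|}{2Ly}=\frac{sy}2.$$
Since $\max\{\sqrt{1+s},\,s/2\}\ge1+s/4$ for all $s\ge0$, inequality (5) follows. ∎

**Corollary 3.1.** *Let Assumptions 1 and 3 hold. Let $x'$ solve (1) with $\Phi_t$ replaced by $\Phi_t+q_t(\xi_{[t]})$, where the $q_t$ are bounded and measurable. Then*
$$\|x_1'-x_1^*\|\le\frac2\mu\sum_{t=1}^T\rho^{t-1}\sup\|q_t\|.$$

*Proof.* For the pair $(x^*,x')$ we have $\mathbb E_t[g_t]\le\|q_t\|\|u_t\|$. As in Theorem 3.1, select a scenario along which $g_t\le\|q_t\|\|u_t\|$ for all $t$. Lemma 3.1 gives $y_t\le\rho y_{t+1}+\sqrt{2/\mu}\,\|q_t\|$. Iterating from $t=1$ to $T$ proves the bound. ∎

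When $L\ge2\mu$, estimate (12) below shows that $\rho$ cannot be replaced by a smaller number. Under Assumption 2 we also have inequalities that are linear in the $g_t$. They come from exponential weighting in the manner of Combes and Thomas [16].

**Lemma 3.2.** *Under Assumptions 1 and 2, for every $k\in\{1,\dots,T\}$,*
$$\text{(i)}\ \ \sum_t\rho^{2(t-1)}g_t\ge\frac\mu2\|u_1\|^2,\qquad\quad\text{(ii)}\ \ \sum_t\rho^{|t-k|}g_t\ge\frac\mu2\sum_t\rho^{|t-k|}\|u_t\|^2.$$

*Proof.* Apply Assumption 2 to $x'$ and the point that agrees with $x$ on $\{i,\dots,j\}$ and with $x'$ elsewhere. With Assumption 1 this gives
$$\sum_{t=i}^jg_t\ge\mu\sum_{t=i}^j\|u_t\|^2-L\|u_{i-1}\|\|u_i\|-L\|u_j\|\|u_{j+1}\|.$$
Let $w_t$ be either sequence of weights. Its level sets $\{t:w_t>s\}$ are intervals, so integration over $s>0$ yields
$$\sum_tw_tg_t\ge\mu\sum_tw_t\|u_t\|^2-L\sum_{t<T}|w_t-w_{t+1}|\,\|u_t\|\|u_{t+1}\|.$$
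Put $v_t=\sqrt{w_t}\|u_t\|$ and $\delta=|w_t-w_{t+1}|/\sqrt{w_tw_{t+1}}$, which does not depend on $t$. The right side is at least
$$\mu\sum_tv_t^2-\frac{L\delta}2\sum_{t<T}(v_t^2+v_{t+1}^2).$$
In case (i), $L\delta=\mu$. In case (ii), $L\delta=L(\rho^{-1/2}-\rho^{1/2})\le\mu/2$. Both assertions follow. ∎

## 4 Complexity Analysis

In conditional sampling, every node $\nu$ of stage $t<T$ receives $N_t$ children, drawn independently from the conditional law given the history of $\nu$. A node of stage $T$ is given one dummy child. We write $\bar{\mathbb E}_\nu$ for the average over the children $c$ of $\nu$.

The SAA problem is (1) with one decision per node and with $\mathbb E_t$ replaced by $\bar{\mathbb E}_\nu$. It is itself an instance of (1), driven by a random walk down the tree, and it inherits Assumptions 1–3. By Theorem 3.1 it has a unique solution $\tilde x$.

The next assumption takes the place of [5, Assumptions 6 and 7]. It concerns the noise only at the true solution.

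**Assumption 4.** For some $p\ge2$ and $\sigma>0$, the vectors $Z_t=\Phi_t(x^*,\xi)-\mathbb E_t\Phi_t(x^*,\xi)$ satisfy $\mathbb E_t\|Z_t\|^p\le\sigma^p$ at every history.

Evaluate $x^*$ at the nodes of the tree and put $u_\nu=\tilde x_\nu-x_\nu^*$. For a child $c$ of a stage-$t$ node $\nu$, let $g_c$ and $Z_c$ be the values of $g_t(\tilde x,x^*,\xi)$ and $Z_t$ on paths through $c$. Put $e_\nu=\bar{\mathbb E}_\nu Z_c$, which vanishes at stage $T$. Adding the VIs for $\tilde x_\nu$ and $x_\nu^*$, as in single-stage analyses such as [17], gives
$$\bar{\mathbb E}_\nu g_c\le-\langle e_\nu,u_\nu\rangle. \tag{8}$$

We begin with the lower bound, which holds for more general trees. A *design* is a finite tree with all leaves at stage $T$, together with weights $\pi_c>0$ that sum to one over each set of siblings. Both are fixed before sampling, and SAA uses the weighted averages. Let $P_\nu$ be the product of the weights from the root to $\nu$. Define the effective sample sizes of a design by
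$$\log N_t=\sum_{\nu\text{ of stage }t}P_\nu\sum_{c\text{ child of }\nu}\pi_c\log\frac1{\pi_c}.$$
For conditional sampling these are the usual sample sizes. In general $N_t\ge1$, and the chain rule for entropy gives
$$N_1N_2\cdots N_{T-1}\le\text{number of scenarios of the design}. \tag{9}$$
Finally, put
$$R=\frac\sigma\mu\Big(\sum_{t=1}^{T-1}\frac{\rho^{2(t-1)}}{N_t}\Big)^{1/2},\qquad c_0=\frac{(1-\rho^2)^2}{13}.$$

**Proposition 4.1.** *Let $L\ge2\mu$. For every design there is an affine problem with $\mathcal C_t=\mathbb R\times\mathbb R_+$ and independent two-valued noise that satisfies Assumptions 1, 2 and 4 for every $p$, and for which*
$$\mathbb E\|\tilde x_1-x_1^*\|\ge c_0R,\qquad \operatorname{Prob}\{\|\tilde x_1-x_1^*\|\ge c_0R/2\}\ge1/24.$$

*Proof.* The construction uses the familiar bias of order $N^{-1/2}$ that a kink causes in nested sampling (cf. [12, 18]). A skew-symmetric chain carries this bias to the first stage.

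Let $\xi_2,\dots,\xi_T$ be independent and uniform on $\{-\sigma,\sigma\}$, and put $\xi_{T+1}=0$. Let $\alpha_T=0$. For $t<T$, choose $\alpha_t>0$ proportional to $\rho^{t-1}/\sqrt{N_t}$, with $\sum_t\alpha_t^2=1/4$. Write $x_t=(v_t,k_t)$ and $d_t=\mu(1+\alpha_t^2)$, and define
$$\Phi_t=\begin{pmatrix}d_tv_t+Lv_{t-1}-Lv_{t+1}-\mu\alpha_tk_t\\[2pt] \tfrac54\mu k_t-\xi_{t+1}\end{pmatrix}. \tag{10}$$
If $u_t=(\Delta v_t,\Delta k_t)$, the terms containing $L$ cancel in $\sum_tg_t$, and
$$\sum_tg_t=\mu\|u\|^2+\mu\sum_t(\alpha_t\Delta v_t-\Delta k_t/2)^2.$$
So Assumption 2 holds. The diagonal blocks have norm at most $\frac54\mu+\frac12\mu\le L$, so Assumption 1 holds. The solution is $x^*=0$, and $\|Z_t\|\le\sigma$.

At a node of stage $t<T$, the SAA solution has $k_\nu=\frac4{5\mu}(X_\nu)_+$, where $X_\nu=\sum_c\pi_c\xi_c$. Put $s_\nu^2=\sum_c\pi_c^2$. The variable $X_\nu$ is symmetric, with $\mathbb EX_\nu^2=\sigma^2s_\nu^2$ and $\mathbb EX_\nu^4\le3\sigma^4s_\nu^4$. Hölder's inequality gives $\mathbb E|X_\nu|\ge\sigma s_\nu/\sqrt3$. Therefore
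$$\mathbb Ek_\nu\ge\frac{\sigma s_\nu}{5\mu},\qquad\|k_\nu\|_2\le\sqrt6\,\mathbb Ek_\nu.$$
Let $\bar k_t$ and $\bar v_t$ denote averages over stage $t$ with weights $P_\nu$. Jensen's inequality gives $s_\nu^2\ge\exp(\sum_c\pi_c\log\pi_c)$, and a second application gives
$$\mathbb E\bar k_t\ge\frac{\sigma}{5\mu\sqrt{N_t}}. \tag{11}$$

Averaging the first SAA equation over each stage yields the linear system
$$d_t\bar v_t+L\bar v_{t-1}-L\bar v_{t+1}=\mu\alpha_t\bar k_t.$$
Let $J$ be its matrix, and let $D_t$ be the principal minor of $J$ on $\{t,\dots,T\}$, with $D_{T+1}=1$ and $D_{T+2}=0$. Then
$$D_t=d_tD_{t+1}+L^2D_{t+2},\qquad(J^{-1})_{1t}=L^{t-1}D_{t+1}/D_1.$$
Let $D_t^\circ$ be the minor obtained when every $d_s$ equals $\mu$. Each minor is a polynomial with nonnegative coefficients and of degree at most one in each $d_s$. Hence $D_t^\circ\le D_t\le e^{1/4}D_t^\circ$.

By (2), $z=L/\rho$ satisfies $z^2=\mu z+L^2$ and $\mu/z=1-\rho^2$. Induction on $n\ge0$ therefore gives $(1-\rho^2)z^n\le D^\circ_{T+1-n}\le z^n$. It follows that
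$$\mu(J^{-1})_{1t}\ge e^{-1/4}(1-\rho^2)^2\rho^{t-1}. \tag{12}$$

Combining (11), (12) and the choice of $\alpha_t$, we obtain
$$\mathbb E\bar v_1\ge e^{-1/4}(1-\rho^2)^2R/10\ge c_0R.$$
Here $\bar v_1$ is the first coordinate of $\tilde x_1$. It is a nonnegative combination of the $k_\nu$, so $\|\bar v_1\|_2\le\sqrt6\,\mathbb E\bar v_1$. The Paley–Zygmund inequality gives the probability bound. ∎

The matching upper bound uses the replace-one argument of algorithmic stability, known in the single-stage setting [19, 20]. We apply it to whole subtrees.

**Theorem 4.1.** *Let $L\ge2\mu$. There is a constant $C_0$, depending only on $L/\mu$, such that for every $T$ and all sample sizes $N_1,\dots,N_{T-1}$, conditional sampling satisfies*
$$c_0R\le\sup\|\tilde x_1-x_1^*\|_2\le C_0R.$$
*The supremum is over all problems, in all dimensions, that satisfy Assumptions 1, 2 and 4 with $p=2$.*

*Proof.* Proposition 4.1 gives the lower bound. For the upper bound, first average Lemma 3.2(ii) over the paths of the tree. By (8) and the Cauchy–Schwarz inequality,
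$$\sum_t\rho^{|t-k|}\sum_{\nu\text{ of stage }t}P_\nu\|u_\nu\|^2\le\frac4{\mu^2}\sum_t\rho^{|t-k|}\sum_{\nu\text{ of stage }t}P_\nu\|e_\nu\|^2.$$
The errors at the nodes of one stage are identically distributed. Taking expectations, we get for every node
$$\|u_\nu\|_2\le U:=\frac{2\sigma}\mu\Big(\frac{1+\rho}{1-\rho}\Big)^{1/2}. \tag{13}$$

Fix a node $\nu$ of stage $t<T$, with parent $\nu^-$, and fix one child $c$. If $\nu$ is the root, the terms involving $\nu^-$ are zero. Form a second tree by replacing $c$ and its descendants with a conditionally independent copy rooted at $c'$. Denote its SAA solution by $\tilde x'$ and its errors by $u'$. The subtrees below $\nu$ are exchangeable, and $Z_c$ has mean zero given the second tree. Hence
$$\mathbb E\langle e_\nu,u_\nu\rangle=\mathbb E\langle Z_c,u_\nu\rangle=\mathbb E\langle Z_c,\tilde x_\nu-\tilde x_\nu'\rangle. \tag{14}$$

Define decisions $z$ on the second tree as follows. Outside the new subtree, let $z=\tilde x$. On the new subtree, let $z$ solve the SAA inclusions given the parent decision $\tilde x_\nu$, as Theorem 3.1 permits. Then $z$ satisfies every inclusion of the second tree except the one at $\nu$, which it satisfies up to the shift $r/N_t$, where
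$$r=\Phi_t(\tilde x_{\nu^-},\tilde x_\nu,z_{c'},c')-\Phi_t(\tilde x_{\nu^-},\tilde x_\nu,\tilde x_c,c).$$
Average Assumption 2 for the pair $(z,\tilde x')$ over the second tree. Every node other than $\nu$ contributes a nonpositive term to the average of $\sum_s g_s$. Thus $\mu P_\nu\|z_\nu-\tilde x'_\nu\|^2\le P_\nu\|r\|\|z_\nu-\tilde x'_\nu\|/N_t$, that is,
$$\|\tilde x_\nu-\tilde x_\nu'\|\le\frac{\|r\|}{\mu N_t}. \tag{15}$$

By Theorem 3.1(ii), $\|z_{c'}-\tilde x_{c'}'\|\le(L/\mu)(\|u_\nu\|+\|u_\nu'\|)$. Comparing both terms of $r$ with their values at $x^*$ gives
$$\|r\|\le\|Z_c\|+\|Z_{c'}\|+L\Big(2\|u_{\nu^-}\|+2\|u_\nu\|+\|u_c\|+\|u_{c'}'\|+\frac L\mu(\|u_\nu\|+\|u_\nu'\|)\Big).$$
By (13), $\|r\|_2\le2\sigma+L(6+2L/\mu)U=:C_1\sigma$, where $C_1$ depends only on $L/\mu$. Now (14) and (15) imply
$$|\mathbb E\langle e_\nu,u_\nu\rangle|\le \frac{C_1\sigma^2}{\mu N_t}.$$
Finally, average Lemma 3.2(i) over the tree and use (8). This gives $\mathbb E\|\tilde x_1-x_1^*\|^2\le2C_1R^2$. ∎

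Under Assumption 3 alone we cannot average over paths, because (8) does not control $\bar{\mathbb E}_\nu(g_c)_+$. Instead we use the gain from negative values of $g_t$ in (5). We also need the following consequence of Burkholder's square function inequality in Hilbert space [21]: for $p\ge2$ and i.i.d. centred Euclidean vectors $Y_i$,
$$\Big\|\frac1N\sum_{i=1}^NY_i\Big\|_p\le\frac{p-1}{\sqrt N}\|Y_1\|_p. \tag{16}$$

**Theorem 4.2.** *Let Assumptions 1, 3 and 4 hold, and put $N_0=\big(16(p-1)/(1-\rho^2)\big)^2$. Suppose that for each $t$, either $N_t=1$ or $N_t\ge N_0$. Then conditional sampling satisfies*
$$\|\tilde x_1-x_1^*\|_p\le B:=\sqrt{N_0}\,\frac\sigma\mu\sum_{t=1}^{T-1}\frac{\rho^{t-1}}{\sqrt{N_t}}.$$
*In particular, $\operatorname{Prob}\{\|\tilde x_1-x_1^*\|\ge\epsilon\}\le(B/\epsilon)^p$ for every $\epsilon>0$.*

*Proof.* Apply Lemma 3.1 to $(\tilde x,x^*)$ along each path. This attaches a number $y_\nu$ to every node, with value zero at the dummy children. Put $\zeta_\nu=\sqrt{2/\mu}\,\|e_\nu\|$. We claim that for every $\lambda\ge0$,
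$$y_\nu\le\zeta_\nu+\rho\lambda+\frac\rho\gamma\,\bar{\mathbb E}_\nu(y_c-\lambda)_+. \tag{17}$$
We may suppose that $y_\nu>\rho\lambda$. The function $\varphi(s)=\max\{s,s/\gamma\}$ is increasing and subadditive. By (5),
$$-\frac{g_c}{y_\nu}\le\varphi(\rho y_c-y_\nu)\le\rho\lambda-y_\nu+\frac\rho\gamma(y_c-\lambda)_+.$$
By (8) and the bound $\|u_\nu\|\le\sqrt{2/\mu}\,y_\nu$, the average of the left side is at least $-\zeta_\nu$. This proves (17).

The numbers $y_c$ depend on the entire sample, so we dominate them by independent quantities. We construct constants $\lambda_t,m_t\ge0$ and variables $W_\nu\ge0$ such that, at every node of stage $t$:

- $y_\nu\le\lambda_t+W_\nu$;
- $W_\nu$ is a function of the history of $\nu$ and the samples below $\nu$, the same function for all nodes of the stage;
- given the history of $\nu$, the $L^p$ norm of $W_\nu$ is at most $m_t$.

At stage $T$, (17) with $\lambda=0$ gives $y_\nu=0$, so all three quantities can be taken to be zero. For $t<T$, (16) bounds the conditional $L^p$ norm of $\zeta_\nu$ by
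$$\eta_t:=\sqrt{2/\mu}\,(p-1)\sigma/\sqrt{N_t}.$$

If $N_t=1$, then (17) with $\lambda=y_c$ gives $y_\nu\le\zeta_\nu+\rho y_c$. We take
$$W_\nu=\zeta_\nu+\rho W_c,\qquad\lambda_t=\rho\lambda_{t+1},\qquad m_t=\eta_t+\rho m_{t+1}.$$

If $N_t\ge N_0$, we use (17) with $\lambda=\lambda_{t+1}$ and take
$$W_\nu=\zeta_\nu+\frac\rho\gamma\big|\bar{\mathbb E}_\nu W_c-\mathbb E_tW_c\big|,\qquad\lambda_t=\rho\lambda_{t+1}+\frac\rho\gamma m_{t+1},\qquad m_t=\eta_t+\frac\rho2m_{t+1}.$$
The first property holds because $(y_c-\lambda_{t+1})_+\le W_c$ and $\mathbb E_tW_c\le m_{t+1}$. For the third, the $W_c$ are conditionally i.i.d. So by (16), their centred average has conditional $L^p$ norm at most $2(p-1)m_{t+1}/\sqrt{N_0}=\gamma m_{t+1}/2$.

In both cases,
$$\lambda_t+\frac{2m_t}\gamma=\rho\Big(\lambda_{t+1}+\frac{2m_{t+1}}\gamma\Big)+\frac{2\eta_t}\gamma.$$
Therefore
$$\|\tilde x_1-x_1^*\|_p\le\sqrt{2/\mu}\,(\lambda_1+m_1)\le\sqrt{2/\mu}\;\frac2\gamma\sum_{t<T}\rho^{t-1}\eta_t=B.\qquad∎$$

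The restriction on the sample sizes cannot be dropped. Without monotonicity, a few children per node can be far worse than one.

**Proposition 4.2.** *Fix $p\ge2$, $\sigma>0$ and an integer $N\ge2$. There are problems, one for each $T$, that satisfy Assumptions 1, 3 and 4 with constants independent of $T$ and have the following property. With $N_t\equiv N$, the first-stage error is exponentially large in $T$ with probability at least $1/(2e)$.*

*Proof.* Take Example 2.1 with $b>N/(N^{1/p}-1)$, and put $S=N^{T-1}$. Let $\xi_t=0$ for $t<T$. Let $\xi_T=\pm\sigma S^{1/p}$ with probability $1/(2S)$ each, and $\xi_T=0$ otherwise. Then $x^*=0$, and Assumption 4 holds.

With probability $\frac12(1-1/S)^{S-1}\ge1/(2e)$, one leaf has a positive sample and all the others have sample zero. On this event the SAA solution vanishes off the path to that leaf. On the path it equals $\sigma S^{1/p}/N$ at stage $T-1$, and it is multiplied by $b/(b+N)$ at each step towards the root. Thus
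$$\tilde x_1=\sigma N^{1/p-1}\Big(\frac{bN^{1/p}}{b+N}\Big)^{T-2},$$
and the base exceeds one. ∎

We now determine the size of the tree. Fix $\mu$, $L\ge2\mu$ and $\sigma$. For each $T$, consider the least number of scenarios of a design for which $\|\tilde x_1-x_1^*\|_2\le\epsilon$ on every problem satisfying Assumptions 1, 2 and 4 with $p=2$. Let $S_{\rm mon}(\epsilon)$ be the supremum of this number over $T$. Define $S_{\rm P}(\epsilon)$ in the same way, with Assumption 3 in place of Assumption 2.

**Theorem 4.3.** *As $\ell=\log(1/\epsilon)\to\infty$,*
$$\log S_{\rm mon}(\epsilon)=\frac{\ell^2+\ell\log\ell}\theta+O(\ell)$$
*and*
$$\log S_{\rm mon}(\epsilon)\le\log S_{\rm P}(\epsilon)\le\frac{\ell^2+2\ell\log\ell}\theta+O(\ell).$$
*The implied constants depend only on $\mu$, $L$ and $\sigma$. The upper bounds are achieved by conditional sampling, and the lower bound holds for every horizon $T>\ell/\theta$.*

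*Proof.* Let $H=\lfloor\ell/\theta\rfloor<T$. By Proposition 4.1, a design with accuracy $\epsilon$ satisfies
$$\sum_{t\le H}\frac{\rho^{2(t-1)}}{N_t}\le C\epsilon^2,\qquad C=\Big(\frac{\mu}{c_0\sigma}\Big)^2.$$
The inequality of arithmetic and geometric means gives
$$\sum_{t\le H}\log N_t\ge H\big(2\ell-\theta(H-1)+\log H-\log C\big)=\frac{\ell^2+\ell\log\ell}\theta+O(\ell).$$
Together with (9), this proves the lower bound. Also $S_{\rm mon}\le S_{\rm P}$, since Assumption 2 implies Assumption 3.

For the upper bounds, let $A\ge1$. Take $N_t=\lceil N_0e^{2A}\rho^{2(t-1)}\rceil$ if $\theta(t-1)\le A$, and $N_t=1$ otherwise. Uniformly in $T$,
$$\sum_t\log N_t\le\frac{A^2}\theta+O(A),\qquad\sum_t\frac{\rho^{2(t-1)}}{N_t}=O(Ae^{-2A}),\qquad\sum_t\frac{\rho^{t-1}}{\sqrt{N_t}}=O(Ae^{-A}).$$
For a sufficiently large constant $C'$, Theorem 4.1 gives accuracy $\epsilon$ with $A=\ell+\frac12\log\ell+C'$. Theorem 4.2 gives it with $A=\ell+\log\ell+C'$. Substituting these values proves both upper bounds. ∎

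**Remark 4.1.** For $T=3$ and $N_1,N_2\ge N_0$, Theorem 4.2 bounds the failure probability by a multiple of $\epsilon^{-p}(N_1^{-p/2}+N_2^{-p/2})$. Under our assumptions, the order $\epsilon^{-4-4/p}$ from [5] therefore improves to $\epsilon^{-4}$. Proposition 4.1 shows that no design improves it further, in mean square or at failure probabilities below $1/24$. We need no compact sets containing the solutions. On the other hand, [5] allows random moduli, which are not covered here.

**Remark 4.2.** The problem in Proposition 4.1 depends on the design only through the $\alpha_t$. With the fixed choice $\alpha_t=1/(3t)$ for $t<T$, estimates (11) and (12) remain valid and force $\log N_t\ge2\ell-2\theta t-2\log t-O(1)$. Hence one problem for each horizon $T>\ell/\theta$ already requires $\exp(\ell^2/\theta-O(\ell\log\ell))$ scenarios from every design.

## 5 Conclusions

For MSVIs with coupling between neighbouring stages and deterministic moduli, a scenario-wise P-function condition suffices for strongly monotone reduced mappings. It is also necessary for Lipschitz stability uniformly over convex constraint sets. When $L\ge2\mu$ and the conditional variances are uniformly bounded, the size of the SAA tree needed for a given first-stage accuracy is bounded independently of the horizon. It is nevertheless superpolynomial in $1/\epsilon$: its logarithm is asymptotic to $\log^2(1/\epsilon)/\operatorname{arsinh}(\mu/2L)$, with or without monotonicity.

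The lower bound concerns SAA on sampled trees fixed in advance, and does not apply to adaptive or multilevel methods. Under the P-function condition, the second-order term in Theorem 4.3 is determined only within a factor of two.
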